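\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problem}{Problem $\mathbf{(H)}$}

\numberwithin{equation}{section}

\title[Herglotz problems with variable time delays]{The sharp regularity exponent
for higher-order Herglotz problems\\ with variable time delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider higher-order variational problems of Herglotz type with finitely many
smooth positive delays and increasing delayed arguments. The Lagrangian has quadratic
growth and is uniformly convex in the highest derivatives. For almost every time
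interval, we determine the optimal Sobolev exponent of minimizers in terms of the
ellipticity ratio and an expansion rate of the delays. The examples are scalar and
quadratic, with polynomial coefficients. With two affine delays arbitrarily close
to a constant, and a large enough ellipticity ratio, the highest derivative of the
unique minimizer can be unbounded on every subinterval.
\end{abstract}

\maketitle

\section{Introduction}

In the variational principle of Herglotz, the action is the terminal value $z(b)$
of a solution of $\dot z=L(t,x,\dot x,z)$. Santos, Martins and Torres \cite{SMT}
let $L$ depend on the derivatives of $x$ up to order $n$, evaluated at $t$ and at
$t-\tau$, and derive Euler--Lagrange equations for extremizers in the class $PC^n$
of functions with piecewise continuous $n$th derivative. Following Guinn
\cite{Guinn}, they remove the delay by cutting the time interval into pieces of
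length $\tau$. The method works, and the class $PC^n$ is natural, because each
instant is linked through the delay to only finitely many others.

We ask how much of this regularity is left when there are several delays and they
vary in time. Let $\tau_1,\dots,\tau_r\in C^\infty(\mathbb{R})$ be bounded and
positive, with $\tau_i'<1$. Then
\[
s_0(t)=t,\qquad s_i(t)=t-\tau_i(t),\quad i=1,\dots,r,
\]
are increasing diffeomorphisms of $\mathbb{R}$. Fix $J=[a,b]$, $n\geq1$ and $K>1$.

\begin{problem}
\textit{Given $\gamma\in\mathbb{R}$ and $\mu\in C^{n+1}((-\infty,a];\mathbb{R}^m)$,
minimize $z(b)$ over the functions $x\in H^n_{\rm loc}((-\infty,b];\mathbb{R}^m)$
that equal $\mu$ on $(-\infty,a]$, where
\[
\dot z(t)=L(t,Y(t),V(t),z(t)),\quad t\in J,\qquad z(a)=\gamma,
\]
\[
Y(t)=\bigl(x^{(l)}(s_i(t))\bigr)_{0\leq l<n,\ 0\leq i\leq r},\qquad
V(t)=\bigl(x^{(n)}(s_i(t))\bigr)_{0\leq i\leq r}.
\]
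We write $V=(v_0,\dots,v_r)$ and make two assumptions.}
\begin{itemize}
\item[i.] \textit{$L$ is of class $C^2$ and $L_z$ is bounded. For $(Y,z)$ in any
bounded set, $|L_{Vz}|\leq C$ and $|L_{Vt}|+|L_{VY}|\leq C(1+|V|)$.}
\item[ii.] \textit{$L$ is $K$-elliptic: there are positive continuous functions
$\omega_0,\dots,\omega_r$ on $J$ such that, for all arguments and all
$\xi=(\xi_0,\dots,\xi_r)$,}
\[
\sum_{i=0}^r\omega_i(t)|\xi_i|^2\leq L_{VV}\,\xi\cdot\xi
\leq K\sum_{i=0}^r\omega_i(t)|\xi_i|^2 .
\]
\end{itemize}
\end{problem}

The weights make $K$ insensitive to a separate rescaling of each $v_i$.
The answer to our question involves the number
\[
q=\frac{\sqrt K-1}{\sqrt K+1}
\]
and a number $\lambda\geq1$ that depends only on the delays and on $J$. It is the
supremum of the expansion per step along periodic orbits of the maps
$s_j\circ s_i^{-1}$ (Definition~\ref{def:chain}). Suppose that $\tau_i(b)<b-a$
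for some $i$, so that some delay acts inside $J$. We prove that the optimal
exponent $\alpha$ for which every minimizer satisfies $x^{(n)}\in H^\alpha(a,b)$ is
\begin{equation}
\label{eq:exponent}
\alpha^*=\min\left\{\frac12,\ \frac{\log(1/q)}{\log\lambda}\right\},
\end{equation}
where the quotient is $+\infty$ if $\lambda=1$. For each system of delays and each
midpoint of $J$, this holds for all but countably many lengths of $J$.

The examples that prove sharpness show that the setting of \cite{SMT} cannot be
kept for two variable delays. Take $J=[-5,5]$ and
\begin{equation}
\label{eq:affine}
\tau_1(t)=1,\qquad \tau_2(t)=1+(1-\theta)(t-1),\qquad t\in[-6,6],
\end{equation}
with a rational $\theta\in[9/10,1)$, and put
\[
K_\theta=\left(\frac{1+\sqrt\theta}{1-\sqrt\theta}\right)^2.
\]
If $K<K_\theta$, then $x^{(n)}$ is always bounded. If $K>K_\theta$, then there is a
scalar quadratic problem with polynomial coefficients whose unique minimizer has
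$x^{(n)}$ essentially unbounded on every subinterval. That problem has no extremizer
in $PC^n$, not even a local one.

Let us describe the closest earlier work. Lipschitz extremals for one constant delay
are studied in \cite{FOT}. For general deviating arguments, lower semicontinuity is
treated in \cite{DS} and optimality conditions in \cite{CT,ST}. The loss of smoothness
caused by constant shifts is a classical subject \cite{Sku}. It is also known that
the solvability of a linear functional equation near a contracting fixed point
depends on the function space, and that solutions may be singular there
\cite{Ant,Ros}. This is the mechanism behind our examples. What is new, to our
knowledge, is the exact exponent \eqref{eq:exponent}. It requires an estimate for
nonlinear problems and arbitrary non-commuting delays, in the presence of the
possibly dense set of jumps generated by the end points, together with matching
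examples for each system of delays. The question is analogous to that of the best
exponent in Meyers' theorem \cite{Mey}, settled in the plane in \cite{Ast,LN}.
We borrow the polynomial approximation argument of Demko, Moss and Smith \cite{DMS}
and a selection of times that goes back to Pliss \cite{Pliss}.

Section~\ref{sec:prelim} contains the Euler--Lagrange equation and a Hardy inequality.
In Section~\ref{sec:main} we replace Guinn's reduction by an equation for the
increments of $x^{(n)}$, prove regularity (Theorems~\ref{thm:reg} and
\ref{thm:bounded}), and construct the examples (Theorem~\ref{thm:example}).
Section~\ref{sec:conc} lists the cases that remain open.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $u=x^{(n)}$, and $C$ and $c$ denote positive constants that may change
from line to line. For $0<\alpha<1$, the space $H^\alpha(a,b)$ consists of the
functions $f\in L^2(a,b)$ with
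\[
\iint_{J^2}\frac{|f(\sigma)-f(\sigma')|^2}{|\sigma-\sigma'|^{1+2\alpha}}
\,d\sigma\,d\sigma'<\infty.
\]
For $\alpha<1/2$ it contains the absolutely continuous functions and embeds in
$L^p(a,b)$ with $1/p=1/2-\alpha$ (see \cite{DPV} for the embedding). A function
with a jump does not belong to $H^{1/2}$.

Assumptions i and ii give $|L_V|\leq C(1+|V|)$ and $|L|+|L_Y|\leq C(1+|V|^2)$ for
bounded $(Y,z)$. Since $L_z$ is bounded, each admissible $x$ determines a unique
absolutely continuous $z$. Along $(x,z)$ we put
\[
\psi(t)=\exp\int_t^bL_z,\qquad F=(F_0,\dots,F_r)=\psi L_V .
\]
The function $\psi$ is positive and Lipschitz. As in \cite{SMT}, an extremizer is a
local minimizer or maximizer for the uniform norm of $(x,z)$.

\begin{lemma}[Euler--Lagrange equation]
\label{lem:EL}
If $(x,z)$ is an extremizer of problem $\mathbf{(H)}$, or of its restriction to
$PC^n$, then for almost every $\sigma\in J$
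\begin{equation}
\label{eq:EL}
\sum_{i=0}^r\mathbf 1_J(t_i)\frac{F_i(t_i)}{s_i'(t_i)}=h(\sigma),
\qquad t_i=s_i^{-1}(\sigma),
\end{equation}
where $h$ is the absolutely continuous function
\[
h(\sigma)=-\sum_{i=0}^r\sum_{l=0}^{n-1}\int_{\{t\in J:\,s_i(t)>\sigma\}}
\frac{(s_i(t)-\sigma)^{n-1-l}}{(n-1-l)!}\,\psi L_{Y_{l,i}}\,dt.
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be smooth and vanish on $(-\infty,a]$, and let
$Y_\varepsilon,V_\varepsilon,z_\varepsilon$ correspond to $x+\varepsilon\varphi$.
Solving the linear equation satisfied by $z_\varepsilon-z$, we find that
$z_\varepsilon\to z$ uniformly and that
\[
z_\varepsilon(b)-z(b)=\int_a^b\psi_\varepsilon
\bigl[L(t,Y_\varepsilon,V_\varepsilon,z)-L(t,Y,V,z)\bigr]dt.
\]
Here $\psi_\varepsilon$ is defined like $\psi$, with
$L_z(t,Y_\varepsilon,V_\varepsilon,\cdot)$ averaged between $z$ and $z_\varepsilon$.
By dominated convergence, $\psi_\varepsilon\to\psi$ uniformly, and the first
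variation is
\[
\sum_{i=0}^r\int_a^b\Bigl(F_i\cdot\varphi^{(n)}(s_i(t))
+\sum_{l<n}\psi L_{Y_{l,i}}\cdot\varphi^{(l)}(s_i(t))\Bigr)dt=0.
\]
Express $\varphi^{(l)}$ through $\varphi^{(n)}$ by Taylor's formula.
Fubini's theorem and the substitutions $\sigma=s_i(t)$ give \eqref{eq:EL}.
\end{proof}

An admissible pair that satisfies \eqref{eq:EL} is called an \emph{extremal}.
For one constant delay, \eqref{eq:EL} is the integrated form of the
Euler--Lagrange equations of \cite{SMT}.

We also need a truncated form of the well-known fractional Hardy inequality.

\begin{lemma}[Hardy inequality]
\label{lem:Hardy}
Let $0<\alpha<1/2$, $\delta,\varepsilon>0$ and $f\in L^2(0,\delta)$. Then
\[
\int_0^\delta\frac{|f(y)|^2}{(y+\varepsilon)^{2\alpha}}dy
\leq C_\alpha\iint_{|y-y'|\geq\varepsilon}
\frac{|f(y)-f(y')|^2}{|y-y'|^{1+2\alpha}}dy\,dy'+C_{\alpha,\delta}\|f\|_2^2,
\]
where $y,y'\in(0,\delta)$ and the constants depend only on their subscripts.
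\end{lemma}

\begin{proof}
Translate $f$ to $(\varepsilon,\delta+\varepsilon)$, so that the left side becomes
the finite number $X=\int|f|^2y^{-2\alpha}dy$. Fix $P\geq2$ with
$4P^{2\alpha-1}\leq1/2$. The points $y>\delta/(2P)$ contribute at most
$C_{\alpha,\delta}\|f\|_2^2$. For the other points, average
\[
|f(y)|^2\leq2|f(y)-f(y')|^2+2|f(y')|^2
\]
over $y'\in(Py,2Py)$, multiply by $y^{-2\alpha}$ and integrate. Since
$\varepsilon\leq y'-y\leq2Py$, the first term is bounded by $C_\alpha$ times the
double integral. By Fubini's theorem, the second is at most
$4P^{2\alpha-1}X\leq X/2$.
\end{proof}

\section{Main results}
\label{sec:main}

We first describe how the delays link different instants.

\begin{definition}[Chains and expansion rate]
\label{def:chain}
A \emph{step} in an interval $I$ is a triple $(t,i,j)$ with $i\neq j$ and
$t,s_i(t),s_j(t)\in I$. It leads from $s_i(t)$ to $s_j(t)$. Its \emph{map} is
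$s_j\circ s_i^{-1}$ and its \emph{multiplier} is $s_j'(t)/s_i'(t)$. A \emph{chain}
is a finite sequence of steps, each starting where the previous one ends. Its map
is the composition of their maps, and its multiplier is the product of their
multipliers. A \emph{cycle} is a non-empty chain that ends where it starts.

Let $\lambda(a,b)$ be the supremum of $1$ and of the numbers $d^{1/\ell}$, where
$d$ is the multiplier and $\ell$ the length of a cycle in the open interval $(a,b)$.
We put
\[
\lambda=\lambda(a,b),\qquad\lambda^+=\lim_{\eta\downarrow0}\lambda(a-\eta,b+\eta).
\]
\end{definition}

Reversing a chain inverts its multiplier. The number $\lambda(a,b)$ is finite and
does not decrease when the interval is enlarged. Hence, for each midpoint,
$\lambda=\lambda^+$ for all but countably many lengths. For constant delays all
multipliers equal $1$. For a single delay the map of a cycle is the identity,
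because no non-zero power of $s_1$ has a fixed point. In both cases
$\lambda=\lambda^+=1$.

\begin{definition}[Breaking points]
Let $\mathcal T=J\cap\{b,s_0^{-1}(a),\dots,s_r^{-1}(a)\}$ and
$D_0=J\cap\bigcup_js_j(\mathcal T)$. Let $D_k$ be the set of points reached from
$D_0$ by chains in $J$ of length at most $k$.
\end{definition}

The sets $D_k$ are finite, increase with $k$, and contain $a$ and $b$.
The next lemma shows that cycles control all chains.

\begin{lemma}
\label{lem:closing}
For each $\rho>\lambda^+$ there is $C$ such that the multiplier of every chain of
length $k$ in $J$ lies between $C^{-1}\rho^{-k}$ and $C\rho^k$.
\end{lemma}

\begin{proof}
Choose $\eta>0$ and $\rho_1$ with $\lambda(a-\eta,b+\eta)<\rho_1<\rho$. By uniform
continuity there is $\delta>0$ with the following property. If the starting point
of a step in $J$ is moved by at most $\delta$ and its indices are kept, then the new
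step lies in $(a-\eta,b+\eta)$, and its multiplier grows by at most the factor
$\rho/\rho_1$.

Consider a chain in $J$ through $\sigma_0,\dots,\sigma_k$. Let $d_j$ be the multiplier
of its first $j$ steps, and $S_j=\log(d_j\rho^j)$. Then $S_0=0$ and
$|S_{j+1}-S_j|\leq C_0$, with $C_0$ independent of the chain. Call $j$ a record if
$S_i\leq S_j$ for all $i\geq j$. The sequence $\max_{i\geq j}S_i$ drops only after
records, and by at most $C_0$ each time. So there are at least $-S_k/C_0$ records.

Suppose that two records $j<j'$ satisfy
$|\sigma_j-\sigma_{j'}|\leq\delta(1-1/\rho_1)$. By induction on $i$, the map of the
$i$ steps that follow $\sigma_j$ has derivative at most $\rho_1^{-i}$ on
$I=[\sigma_j-\delta,\sigma_j+\delta]$. For $i=j'-j$ it therefore sends $I$ into $I$,
and has a fixed point. This gives a cycle in $(a-\eta,b+\eta)$ of length $i$ and
multiplier at most $\rho_1^{-i}$. Its reverse contradicts the choice of $\rho_1$.

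Thus the number of records is bounded independently of the chain, and $S_k\geq-C$.
This is the lower bound. The upper bound follows by reversal.
\end{proof}

\subsection{Reduction to an equation for increments}

In general no translation of time is compatible with all the maps $s_i$, so the
usual difference quotients are not available. We let these maps act on pairs of
instants instead. On $J^2$ define
\[
U(\sigma,\sigma')=u(\sigma)-u(\sigma'),\qquad
d\nu=\frac{d\sigma\,d\sigma'}{|\sigma-\sigma'|},
\]
and let $\|\cdot\|$ be the norm of $\mathcal H=L^2(J^2,\nu;\mathbb{R}^m)$.
For $\alpha>0$ and $0<\varepsilon\leq1$ put
\[
\chi_\varepsilon(\sigma,\sigma')=\min\bigl\{|\sigma-\sigma'|^{-\alpha},\
\varepsilon^{-2\alpha}|\sigma-\sigma'|^{\alpha}\bigr\},
\]
\[
W_\varepsilon=\sum_{y\in D_0}\int_a^b
\frac{1+|u(\sigma)|^2}{(|\sigma-y|+\varepsilon)^{2\alpha}}\,d\sigma.
\]
Direct integration gives
\begin{equation}
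\label{eq:tail}
\int_{|\sigma'-\sigma|\geq d}\frac{\chi_\varepsilon^2}{|\sigma-\sigma'|}\,d\sigma'
\leq C_\alpha(d+\varepsilon)^{-2\alpha},\qquad d\geq0.
\end{equation}
In particular $\|\chi_\varepsilon U\|<\infty$ for every $u\in L^2$. A set
\emph{separates} the pair $(\sigma,\sigma')$ if it has a point strictly between
$\sigma$ and $\sigma'$. Let $E_k\subset J^2$ consist of the pairs that $D_k$ does
not separate.

\begin{proposition}
\label{prop:key}
Let $(x,z)$ be an extremal. Let $\rho>\lambda^+$ and $0<\alpha<1$ satisfy
$\zeta:=q\rho^\alpha<1$. If $\alpha\geq1/2$, assume also that $u\in L^p(a,b)$ for
all finite $p$. Then, with $C$ independent of $\varepsilon$ and $k$,
\begin{align}
\|\chi_\varepsilon U\|^2&\leq C(1+W_\varepsilon),\label{eq:global}\\
\|\mathbf 1_{E_k}\chi_\varepsilon U\|^2&\leq C(1+\zeta^{2k}W_\varepsilon).
\label{eq:local}
\end{align}
\end{proposition}

\begin{proof}
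We write $\chi=\chi_\varepsilon$.

\emph{Step 1: the operator.} Extend the elements of $\mathcal H$ by zero outside
$J^2$, and define the bounded operator $T:\mathcal H\to\mathcal H^{r+1}$ by
\[
(TG)_i(t,t')=G(s_i(t),s_i(t')).
\]
With $t_i=s_i^{-1}(\sigma)$ and $t_i'=s_i^{-1}(\sigma')$, its adjoint is
\begin{equation}
\label{eq:adjoint}
\begin{gathered}
(T^*\Phi)(\sigma,\sigma')=\sum_{i=0}^r\mathbf 1_{J^2}(t_i,t_i')\,
\kappa_i\,\Phi_i(t_i,t_i'),\\
\kappa_i=\frac{|\sigma-\sigma'|}{|t_i-t_i'|\,s_i'(t_i)\,s_i'(t_i')}.
\end{gathered}
\end{equation}
Let $A=T^*MT$, where
\[
M(t,t')=\psi(t)\int_0^1L_{VV}\bigl(t,Y(t),yV(t)+(1-y)V(t'),z(t)\bigr)dy.
\]
The operator $T^*\operatorname{diag}(\psi(t)\omega_i(t))T$ is multiplication by a
scalar function $w$. This function is bounded above, and its term with $i=0$
bounds it away from zero. By assumption ii, the self-adjoint operator
$B=w^{-1/2}Aw^{-1/2}$ has spectrum in $[1,K]$.

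Let $\mathsf T_k$ be the Chebyshev polynomials. Their generating function gives
\[
\frac1y=\frac1{\sqrt K}\Bigl(1+2\sum_{k\geq1}q^k\,
\mathsf T_k\Bigl(\frac{K+1-2y}{K-1}\Bigr)\Bigr),\qquad1\leq y\leq K.
\]
Substituting $B$ for $y$, as in \cite{DMS}, we obtain
\begin{equation}
\label{eq:series}
A^{-1}=\sum_{k\geq0}R_k,\qquad\|R_k\|\leq Cq^k,
\end{equation}
where $w^{1/2}R_kw^{1/2}$ is a polynomial of degree $k$ in $B$.

Call two pairs in $J^2$ adjacent if they have the form $(s_i(t),s_i(t'))$ and
$(s_j(t),s_j(t'))$ with $t,t'\in J$. The value of $R_kG$ at a pair involves only
the values of $G$ at pairs within graph distance $k$. Suppose that two pairs are
within distance $k$. Since the $s_i$ are increasing and $J$ is an interval, every
point between the members of the first pair starts a chain in $J$ with the same
indices, which ends between the members of the second pair. This has two
consequences.
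\begin{itemize}
\item[(a)] By Lemma~\ref{lem:closing} and the mean value theorem, the values of
$\chi$ at the two pairs have ratio at most $C\rho^{\alpha k}$.
\item[(b)] If $D_0$ separates one of the pairs, then $D_k$ separates the other.
\end{itemize}

\emph{Step 2: weighted bounds.} Let $\Pi_l$ be multiplication by the indicator of
$\{2^l\leq\chi<2^{l+1}\}$. For a fixed integer $d$, the summands of
$\sum_l\Pi_{l+d}\,\chi R_k\chi^{-1}\Pi_l$ act between mutually orthogonal subspaces.
So the sum has norm at most $2^{d+1}\|R_k\|$. By (a), it vanishes when
$2^{d-1}>C\rho^{\alpha k}$. Summation over $d$ gives
\begin{equation}
\label{eq:weighted}
\|\chi R_kG\|\leq C\zeta^k\|\chi G\|.
\end{equation}
The operators $T$, $T^*$ and $A$ are also bounded for the norm $\|\chi\,\cdot\|$,
uniformly in $\varepsilon$. The space $\mathcal H$ is continuously and densely
embedded in the space with this norm. Therefore the identity $\sum_kR_kA=I$
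extends to that space, and
\begin{equation}
\label{eq:repr}
U=\sum_{k\geq0}R_k(AU).
\end{equation}

\emph{Step 3: the equation.} We claim that $AU=G_1+G_2$, where $G_2$ vanishes
outside the pairs separated by $D_0$, and
\begin{equation}
\label{eq:sources}
\|\chi G_1\|\leq C,\qquad\|\chi G_2\|^2\leq CW_\varepsilon.
\end{equation}
Write $\Delta f(t,t')=f(t)-f(t')$. By assumption i,
\[
\Delta F=M\Delta V+e,\qquad
|e|\leq C(|t-t'|+|\Delta Y|)(1+|V(t')|)+C|\Delta z|.
\]
Moreover $\Delta V=TU+\tilde e$. The component $\tilde e_i$ is zero if both $s_i(t)$
and $s_i(t')$ exceed $a$, and is $O(|t-t'|)$ if both are less than $a$. In the
remaining case $t$ and $t'$ lie on opposite sides of $s_i^{-1}(a)\in\mathcal T$,
and $|\tilde e_i|\leq|V(t)|+|V(t')|$. We have
\[
AU=T^*\Delta F-T^*e-T^*M\tilde e.
\]
The factor $\kappa_i$ in \eqref{eq:adjoint} differs by $O(|\sigma-\sigma'|)$ from
both $1/s_i'(t_i)$ and $1/s_i'(t_i')$. Subtracting the equations \eqref{eq:EL} at
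$\sigma$ and $\sigma'$, we see that $T^*\Delta F-\Delta h$ is a sum over $i$ of terms
of two kinds. If $t_i,t_i'\in J$, the term is bounded by
$C|\sigma-\sigma'|(1+|V(t_i)|+|V(t_i')|)$. If $t_i$ and $t_i'$ lie on opposite sides
of $b$, it is bounded by $C(1+|V(\min\{t_i,t_i'\})|)$.

Let $G_2$ collect all the terms that come from two times on opposite sides of a
point $t_*\in\mathcal T$. They live on pairs separated by some $s_j(t_*)\in D_0$.
By \eqref{eq:tail}, changes of variables and the local boundedness of $\mu^{(n)}$,
\[
\|\chi G_2\|^2\leq C\sum_{t_*\in\mathcal T}\int_a^b
\frac{1+|V(t)|^2}{(|t-t_*|+\varepsilon)^{2\alpha}}\,dt\leq CW_\varepsilon.
\]
Let $G_1$ be the sum of the other terms, and use
$\chi\leq|\sigma-\sigma'|^{-\alpha}$. Since $V\in L^2$, we get $\|\chi G_1\|\leq C$
provided that $h,z\in H^\alpha$ and $Y$ is H\"older continuous with an exponent
larger than $\alpha$. For $\alpha<1/2$ this holds because $h$ and $z$ are absolutely
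continuous and $Y\in H^1$. For $\alpha\geq1/2$, the additional assumption puts $h$,
$z$ and $Y$ in $W^{1,p}$ for all finite $p$, so they are H\"older continuous with
every exponent below $1$. The claim is proved.

Now \eqref{eq:global} follows from \eqref{eq:weighted}--\eqref{eq:sources}.
By (b), $R_jG_2$ vanishes on $E_k$ for $j\leq k$, which gives \eqref{eq:local}.
\end{proof}

\subsection{Regularity of extremals}

The term $W_\varepsilon$ produced by the end points has the same order as the norm
we want to estimate. The factor $\zeta^{2k}$ in \eqref{eq:local} allows us to
absorb it.

\begin{theorem}[Sobolev regularity]
\label{thm:reg}
Let $0<\alpha<1/2$ and $q(\lambda^+)^\alpha<1$. Then every extremal of problem
$\mathbf{(H)}$ satisfies $x^{(n)}\in H^\alpha(a,b)$. In particular,
$x\in W^{n,p}(a,b)$ whenever $2<p<\infty$ and $q(\lambda^+)^{1/2-1/p}<1$.
\end{theorem}

\begin{proof}
Choose $\rho>\lambda^+$ with $\zeta=q\rho^\alpha<1$. Given $k$, let $\delta$ be the
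least distance between distinct points of $D_k$. Apply Lemma~\ref{lem:Hardy} on
each of the intervals $(y,y+\delta)$ and $(y-\delta,y)$, $y\in D_0$, that lie in $J$.
Pairs from one such interval belong to $E_k$, and
$\chi_\varepsilon=|\sigma-\sigma'|^{-\alpha}$ for $|\sigma-\sigma'|\geq\varepsilon$.
Together with \eqref{eq:local}, this gives
\[
W_\varepsilon\leq C\|\mathbf 1_{E_k}\chi_\varepsilon U\|^2+C_k
\leq C\zeta^{2k}W_\varepsilon+C_k.
\]
Here $C$ does not depend on $k$, and no constant depends on $\varepsilon$.
Fix $k$ with $C\zeta^{2k}\leq1/2$. Since $W_\varepsilon$ is finite, it is bounded
uniformly in $\varepsilon$. Letting $\varepsilon\to0$ in \eqref{eq:global}, we get
$u\in H^\alpha$. The last assertion is the Sobolev embedding.
\end{proof}

If $q^2\lambda^+<1$, all finite $p$ are allowed. We reach $p=\infty$ when the
breaking points do not cluster too fast.

\begin{theorem}[Boundedness]
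\label{thm:bounded}
Let $q^2\lambda^+<1$. Suppose that, for some $C_1$ and all $k$, distinct points of
$D_k$ are at least $\exp(-C_1(k+1)^{C_1})$ apart. Then every extremal of problem
$\mathbf{(H)}$ satisfies $x\in W^{n,\infty}(a,b)$.
\end{theorem}

\begin{proof}
Choose $\rho>\lambda^+$ and $\alpha\in(1/2,1)$ with $\zeta=q\rho^\alpha<1$. By
Theorem~\ref{thm:reg}, Proposition~\ref{prop:key} applies. Put $\varepsilon_j=2^{-j}$.
Let $k_j$ be the largest $k\leq j$ such that distinct points of $D_k$ are more than
$2\varepsilon_j$ apart. This is defined for $j\geq j_0$, does not decrease, and grows
at least like a positive power of $j$. Hence the numbers
\[
\delta_j=\varepsilon_j^{\alpha-1/2}+\zeta^{k_j}
\]
have a finite sum.

For $\sigma\in J\setminus\bigcup_kD_k$, let $I_j(\sigma)$ be the component of
$(\sigma-\varepsilon_j,\sigma+\varepsilon_j)\setminus D_{k_j}$ that contains $\sigma$.
These intervals are nested and lie in $J$. At most one point has been removed, so
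$\varepsilon_j\leq|I_j(\sigma)|\leq2\varepsilon_j$. Define the finite numbers $S_j>0$ by
\[
S_j^2=\max_{j_0\leq l\leq j}\ \sup_\sigma\frac1{|I_l(\sigma)|}
\int_{I_l(\sigma)}(1+|u|^2).
\]
An open interval in $J$ of length $\varepsilon_l$ with an end point in $D_0$ is
contained in some $I_l(\sigma)$. As $2\alpha>1$, a dyadic decomposition gives
\[
W_{\varepsilon_j}\leq C+CS_j^2\sum_{l=j_0}^j\varepsilon_l^{1-2\alpha}
\leq C\varepsilon_j^{1-2\alpha}S_j^2.
\]

Let $I=I_j(\sigma)$, and let $u_I$ be the mean of $u$ on $I$. Given two points of $I$,
at least half of $I$ lies at distance at least $|I|/8$ from both. By the triangle
inequality, $\iint_{I^2}|U|^2$ is therefore at most a constant times the same integral
over the pairs whose members are at least $|I|/8$ apart. On those pairs the density
of $\chi_{\varepsilon_j}^2\,d\nu$ is at least $c\varepsilon_j^{-1-2\alpha}$. Since
$I^2\subset E_{k_j}$, estimate \eqref{eq:local} yields
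\[
\frac1{|I|}\int_I|u-u_I|^2\leq
C\varepsilon_j^{2\alpha-1}\bigl(1+\zeta^{2k_j}W_{\varepsilon_j}\bigr)
\leq C\delta_j^2S_j^2.
\]
The interval $I_{j+1}(\sigma)$ fills at least a quarter of $I$, so
$S_{j+1}\leq(1+C\delta_j)S_j$. The sequence $S_j$ is thus bounded, and Lebesgue's
differentiation theorem gives $u\in L^\infty$.
\end{proof}

For comparison, constant delays need no condition on $K$ or on the breaking points.
This is a direct application of the argument of \cite{DMS}.

\begin{proposition}
\label{prop:constant}
If all the delays are constant, then every extremal of problem $\mathbf{(H)}$
satisfies $x\in W^{n,\infty}(a,b)$.
\end{proposition}

\begin{proof}
Write $F=MV+\psi L_V(t,Y,0,z)$, where $M(t)$ is $\psi$ times the mean of $L_{VV}$
between $0$ and $V(t)$. Let $T$ now act on functions on $J$, extended by zero, by
$Tg=(g\circ s_i)_i$. Then \eqref{eq:EL} reads $T^*MTu=f$ with $f$ bounded, and
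$u=\sum_kR_kf$ as in \eqref{eq:series}. Translations preserve counting measure, so
the bound $\|R_k\|\leq Cq^k$ also holds in $\ell^2$ of the set of points reached by
chains from a given $\sigma$. At most $(2k+1)^r$ of them are within $k$ steps of
$\sigma$. Hence $|R_kf(\sigma)|\leq Cq^k(2k+1)^{r/2}\|f\|_\infty$ almost everywhere,
and these bounds are summable.
\end{proof}

\subsection{Examples and sharpness}

We now show that the condition of Theorem~\ref{thm:reg} cannot be improved, whatever
the delays are, as long as $\lambda=\lambda^+$.

\begin{theorem}[Singular minimizers]
\label{thm:example}
Let $m=1$, $\mu=0$ and $\beta\in\mathbb{R}$. Let $2<p<\infty$ satisfy
$q\lambda^{1/2-1/p}>1$. There are a symmetric matrix $M(t)$ with polynomial entries
and a point $\sigma_0\in(a,b)$ with the following properties.
\begin{enumerate}
\item The Lagrangian $L=\frac12M(t)V\cdot V-v_0+\beta z$ satisfies assumptions i and ii.
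\item Problem $\mathbf{(H)}$ has exactly one extremal, and it is the global minimizer.
\item For this minimizer, $x^{(n)}$ is not in $L^p$ on any neighbourhood of $\sigma_0$,
or of any point reached from $\sigma_0$ by a chain in $(a,b)$.
\end{enumerate}
In particular, the problem has no extremizer in $PC^n$.
\end{theorem}

\begin{proof}
\emph{Step 1: a cycle.} Choose $\rho\in(1,\lambda)$ with $q\rho^{1/2-1/p}>1$.
Among the cycles in $(a,b)$ whose length $\ell$ and multiplier $d$ satisfy
$d<\rho^{-\ell}$, take a shortest one. Its vertices $\sigma_0,\dots,\sigma_{\ell-1}$
are distinct. Otherwise it would split into two shorter cycles, one of which would
satisfy the same inequality.

Say that the step $(t,i,j)$ uses the \emph{slots} $(t,i)$ and $(t,j)$, and that the
slot $(t,i)$ lies over $s_i(t)$. Two cyclically consecutive steps cannot have the
form $(t,i,j)$, $(t,j,j')$. Indeed, we could replace them by $(t,i,j')$, or delete them
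if $i=j'$, without changing $d<1$. So the cycle uses $2\ell$ distinct slots, exactly
two over each vertex.

\emph{Step 2: the Lagrangian.} Here $\psi(t)=e^{\beta(b-t)}$. Put
$\varkappa=(K-1)/(K+1)$ and fix a small $\eta>0$. Choose polynomials $p_0,\dots,p_r$,
positive on $J$, such that $\pi_i=\psi p_i^2/s_i'$ satisfies
\begin{itemize}
\item $|\pi_i(t)-1|<\eta$ at each slot $(t,i)$ used by the cycle;
\item $\pi_i(t)<\eta$ at each other slot $(t,i)$, $t\in J$, over a vertex of the cycle.
\end{itemize}
These are finitely many open conditions at distinct slots, so the Weierstrass
theorem provides such polynomials.

Next, choose a symmetric polynomial matrix $N(t)$ with zero diagonal such that, on $J$,
its other entries are positive and its norm is less than $\varkappa$. We also require
$N_{ij}(t)>\varkappa-\eta$ for each step $(t,i,j)$ of the cycle. This is possible at
each of the finitely many times involved, because the index pairs $\{i,j\}$ used at
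one time are disjoint. The admissible matrices form a convex set, open among the
symmetric matrices with zero diagonal. So we may interpolate linearly and then
approximate by polynomials. Let
\[
M_{ij}=p_ip_j(\delta_{ij}-N_{ij}).
\]
Assumption i is clear. Assumption ii holds with $\omega_i=(1-\varkappa)p_i^2$,
since $(1+\varkappa)/(1-\varkappa)=K$.

\emph{Step 3: positivity.} Up to an additive constant,
\[
z(b)=\int_a^b\psi\Bigl(\frac12MV\cdot V-u\Bigr)dt.
\]
This is a coercive, strictly convex quadratic functional of $u\in L^2(a,b)$, and
\eqref{eq:EL} is the equation for its critical points. This proves (2). The
off-diagonal entries of $M$ are negative, so replacing $u$ by $|u|$ does not increase
$z(b)$. Hence the minimizer satisfies $u\geq0$. Equation \eqref{eq:EL} becomes
\begin{equation}
\label{eq:positive}
u(\sigma)\sum_{i:\,t_i\in J}\pi_i(t_i)=\psi(\sigma)+\sum_{i:\,t_i\in J}\sum_{j\neq i}
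\Bigl(N_{ij}\sqrt{\pi_i\pi_j}\sqrt{s_j'/s_i'}\Bigr)(t_i)\,u(s_j(t_i)).
\end{equation}
All its terms are non-negative. In particular $u\geq c>0$ on $J$.

\emph{Step 4: growth along the cycle.} Let $I$ be a small interval centred at
$\sigma_0$ on which the map of the cycle has derivative less than $\rho^{-\ell}$.
Starting at $y\in I$, apply the maps of the steps of the cycle periodically. Let
$y_k(y)$ be the point reached after $k$ steps, and put
\[
d_k=\frac{dy_k}{dy},\qquad a_k=u(y_k)\sqrt{d_k}.
\]
If $I$ is small enough, all the points $y_k$ stay so close to the cycle that the
strict inequalities of Step~2 hold at the corresponding slots. Write
\eqref{eq:positive} at $y_k$, and keep on the right only the terms that belong to the
next step and to the reverse of the previous one. For almost every $y\in I$ and all
$k\geq1$, we obtain
\[
a_k\geq\kappa(a_{k-1}+a_{k+1}),\qquad
\kappa=\frac{(\varkappa-\eta)(1-\eta)}{2+(r+1)\eta}<\frac12.
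\]
Dividing by $a_{k-1}$, we see that $\xi=\inf_ka_k/a_{k-1}$ satisfies
$\xi\geq\kappa(1+\xi^2)$. Thus $\xi\geq q_\eta$, where $q_\eta$ is the smaller root of
$\kappa(1+\xi^2)=\xi$, and so $a_k\geq cq_\eta^k$.

As $\eta\to0$, we have $\kappa\to\varkappa/2=q/(1+q^2)$ and therefore $q_\eta\to q$.
We take $\eta$ so small that $q_\eta\rho^{1/2-1/p}>1$. If $k$ is a multiple of $\ell$,
then $d_k\leq\rho^{-k}$, and
\[
\int_{y_k(I)}u^p\,d\sigma=\int_Ia_k^p\,d_k^{1-p/2}\,dy
\geq c\bigl(q_\eta\rho^{1/2-1/p}\bigr)^{kp}\longrightarrow\infty.
\]
The intervals $y_k(I)$ shrink to $\sigma_0$, so $u$ is not in $L^p$ near $\sigma_0$.

Finally, for each step $(t,i,j)$ in $(a,b)$, equation \eqref{eq:positive} gives
$u\geq c\,u\circ s_i\circ s_j^{-1}$ near $s_j(t)$. So the failure of integrability
passes along every chain. This proves (3). The last assertion follows from (2), (3)
and Lemma~\ref{lem:EL}.
\end{proof}

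\begin{corollary}[The sharp exponent]
\label{cor:sharp}
Fix $n$, $K$, the delays and $J$. Suppose that $\lambda=\lambda^+$ and that
$\tau_i(b)<b-a$ for some $i$. Then the supremum of the exponents $\alpha$ such that
every minimizer of every problem $\mathbf{(H)}$ has $x^{(n)}\in H^\alpha(a,b)$ is the
number $\alpha^*$ in \eqref{eq:exponent}. The supremum is the same for scalar
quadratic Lagrangians with polynomial coefficients.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:reg} covers $\alpha<\alpha^*$. If $\alpha^*<\alpha<1/2$, apply
Theorem~\ref{thm:example} with $1/p=1/2-\alpha$ and use the Sobolev embedding.
To exclude $\alpha\geq1/2$, take $m=1$, $\mu=0$ and $L=\frac12|V|^2-v_0$. The
minimizer is given by $1/u(\sigma)=\sum_i\mathbf 1_J(t_i)/s_i'(t_i)$, so $u$ jumps at
each point $s_i(b)$ that lies in $(a,b)$.
\end{proof}

\begin{corollary}[Two affine delays]
\label{cor:affine}
Let $J=[-5,5]$, and let the delays satisfy \eqref{eq:affine} with
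$9/10\leq\theta<1$. Then $\lambda=\lambda^+=1/\theta$, and the following hold.
\begin{enumerate}
\item If $K<K_\theta$ and $\theta$ is rational, then every extremal of problem
$\mathbf{(H)}$ belongs to $W^{n,\infty}(-5,5)$.
\item If $K>K_\theta$, then there are finite $p>2$ with $q>\theta^{1/2-1/p}$.
For each of them there is a scalar quadratic $K$-elliptic problem with polynomial
coefficients whose unique minimizer does not belong to $W^{n,p}$ on any
subinterval of $J$.
\end{enumerate}
\end{corollary}

\begin{proof}
Near $J$ we have $s_1(t)=t-1$ and $s_2(t)=\theta(t-1)$. Every step has multiplier
$1$, $\theta$ or $1/\theta$, and the step $(1,1,2)$ is a cycle at $0$ with multiplier
$\theta$. Hence $\lambda=\lambda^+=1/\theta$. Note that $K=K_\theta$ is equivalent
to $q^2=\theta$.

If $\theta$ is rational, then the points of $D_k$ are rational numbers whose
denominators divide $Q^{k+2}$, for a fixed integer $Q$. So
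Theorem~\ref{thm:bounded} gives (1).

For (2), by Theorem~\ref{thm:example}, it is enough to show that the chains in
$(-5,5)$ from any point reach a dense set. The translations by $\pm1$ are maps of
steps, so we may assume that the starting point and the target $y_0$ lie in $[-1,1]$.
Choose successively $e_k\in\{-1,0,1\}$ and $y_{k+1}\in[-1,1]$ with
$y_k=\theta(y_{k+1}+e_k)$. Apply the maps $y\mapsto\theta(y+e_j)$, for
$j=k-1,\dots,0$, to the starting point in place of $y_k$. The result is within
$2\theta^k$ of $y_0$. All the intermediate points have modulus at most $2+10/9$, and
the move from $y$ to $\theta y$ is the step $(y+1,1,2)$. So these moves form a chain
in $(-5,5)$.
\end{proof}

\begin{remark}
The delays \eqref{eq:affine} cross at $t=1$, but crossing is not needed for
singularities. Any two constant delays with $\tau_1+\tau_2<b-a$ have arbitrarily small
smooth perturbations with $\lambda>1$. First make $\tau_1/\tau_2$ rational. The rotation
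by $\tau_2$ of a subinterval of $(a,b)$ of length $\tau_1+\tau_2$ then gives a cycle
whose steps add $\tau_2$ or subtract $\tau_1$. Now add to $\tau_2$ a small function
that vanishes, with positive derivative, at the times of the steps of the first kind.
The cycle persists, and its multiplier exceeds $1$.
\end{remark}

\section{Conclusion}
\label{sec:conc}

Under assumptions i and ii, Herglotz problems with constant delays have extremals
with bounded highest derivative. This property is unstable. As soon as one cycle of
the delays has a multiplier different from $1$, no exponent $p>2$ works for all
ellipticity ratios, and necessary conditions stated in $PC^n$ may apply to no
trajectory at all. For a given ratio, the loss is measured by \eqref{eq:exponent}.

Three questions are left open. We have not treated the borderline cases
$\alpha=\alpha^*<1/2$ and $K=K_\theta$. For the exceptional intervals with
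$\lambda<\lambda^+$, we only locate the optimal exponent between the values of
\eqref{eq:exponent} at $\lambda^+$ and at $\lambda$. Finally, we do not know whether the
separation hypothesis in Theorem~\ref{thm:bounded} can be removed.

\end{document}
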